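# A Short Proof of the Optimality of Scaled Spectral Preconditioners under an Iteration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, Gürol, Mouhtal and Orban determined a spectral update of the identity, of rank at most $k$, that minimizes the energy-norm error of the preconditioned conjugate gradient method after $\ell$ steps. It sends $k$ eigenvalues to a root of a least-squares polynomial. We give a shorter and more elementary proof of their theorem, including the uniqueness of that polynomial and the positivity of its roots. The proof consists of Fejér's root-moving argument and one chain of inequalities. It needs no auxiliary linear system, no Krylov grade and no Ritz values. It also shows that optimality holds without their non-termination assumption and, under that assumption, identifies all the optimal preconditioners.

## 1. Introduction

We are concerned with a symmetric positive-definite (SPD) system $Ax=b$ on which only $\ell$ steps of the conjugate gradient (CG) method [7] can be afforded. A preconditioner is then judged by the error that preconditioned CG (PCG) leaves at step $\ell$.

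*Spectral preconditioners* [5, 6] use $k$ eigenpairs of $A$ to relocate $k$ eigenvalues. Diouane, Gürol, Mouhtal and Orban [1] asked which eigenvalues should be moved, and where. Their main result [1, Theorem 3.3] says to select the $k$ eigenvalues whose removal gives the smallest minimum in the CG polynomial problem, and to send them to a root of the minimizing polynomial. Later work treats perturbed systems [2] and rounding errors [3]. We know of no other proof of the theorem.

Our aim is a simpler proof. The longest part of the original argument [1, Lemma 3.2] shows that the construction makes sense: the polynomial is unique and its roots are positive. It does so by running CG on an auxiliary system and ruling out early termination of that run. We reverse the order of the argument. An elementary device of Fejér [4] supplies a minimizer with positive roots, whether or not the problem is degenerate. That is enough to prove optimality, and nondegeneracy is then a consequence of the optimal value.

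The optimality inequality, which discards $k$ nonnegative terms and then makes them vanish at a root, is the idea of [1]. Its first half is in the spirit of the comparison of deflation with balancing by Nabben and Vuik [8]. Our contribution is to combine it with Fejér's argument so that the auxiliary CG analysis is no longer needed.

Section 2 recalls the one property of PCG that we use. Section 3 states the theorem, compares the two proofs and describes all solutions. In Section 4, moving roots also shortens the comparison with unpreconditioned CG given in [1]. Section 5 concludes, and Appendix A contains the proofs.

## Notation

The SPD matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $s_1,\dots,s_n$, which are the columns of $S$. We write $\|x\|_A^2=x^\top Ax$ and $x^*=A^{-1}b$. For a fixed initial guess $x_0$, let
$$r_0=b-Ax_0,\qquad \eta_i=s_i^\top r_0,\qquad w_i=\eta_i^2/\lambda_i .$$
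Eigenvalues may be repeated, and weights $w_i$ may vanish.

The integers $\ell\ge1$ and $1\le k<n$ are fixed. The set $\mathbb P_\ell(0)$ consists of the real polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$. The $k$-element subsets of $\{1,\dots,n\}$ form $\Pi_k$, and $\bar\pi$ is the complement of $\pi$. Arithmetic is exact throughout.

## 2. Background

Let $\hat x_\ell(F)$ be the $\ell$-th PCG iterate with SPD preconditioner $F$, with the convention that the iterates stay at $x^*$ once they reach it. The basic property of the method [7, 9] is that $\hat x_\ell(F)$ minimizes $\|x^*-x\|_A$ over
$$x\in x_0+\operatorname{span}\{Fr_0,\,(FA)Fr_0,\,\dots,\,(FA)^{\ell-1}Fr_0\}.$$
Because $Fr_0=FA(x^*-x_0)$, this reads
$$\|x^*-\hat x_\ell(F)\|_A^2=\min_{p\in\mathbb P_\ell(0)}\|p(FA)(x^*-x_0)\|_A^2. \tag{2.1}$$
We use no other fact about CG, and no result of [1].

## 3. The optimal spectral preconditioner

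For $d\in(-1,\infty)^n$, let $F_d=I_n+S\operatorname{diag}(d)S^\top$. We have $F_dAs_i=(1+d_i)\lambda_is_i$ and $x^*-x_0=\sum_i(\eta_i/\lambda_i)s_i$. Hence (2.1) becomes
$$\|x^*-\hat x_\ell(F_d)\|_A^2=\min_{p\in\mathbb P_\ell(0)}\Phi(d,p),\qquad \Phi(d,p):=\sum_{i=1}^n w_i\,p\big((1+d_i)\lambda_i\big)^2. \tag{3.1}$$

### 3.1. An optimal choice for $d$

Call $d\in(-1,\infty)^n$ *feasible* if it has at most $k$ nonzero entries. Equivalently, $F_d$ is SPD and $\operatorname{rank}(F_d-I_n)\le k$. The design problem of [1] is
$$\min_{d\ \text{feasible}}\ \tfrac12\|x^*-\hat x_\ell(F_d)\|_A^2. \tag{3.2}$$
By (3.1), it amounts to minimizing $\Phi$ jointly in $d$ and $p$.

For $\pi\subseteq\{1,\dots,n\}$, define
$$E_\pi(p)=\sum_{i\in\bar\pi}w_i\,p(\lambda_i)^2,\qquad m_\pi=\min_{p\in\mathbb P_\ell(0)}E_\pi(p).$$
Minimizers of $E_\pi$ are always taken over $\mathbb P_\ell(0)$. We begin with a lemma that concerns polynomials only.

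**Lemma 3.1.** *For every $\pi$, some minimizer of $E_\pi$ has degree $\ell$ and all its roots in $[\lambda_n,\lambda_1]$. If $m_\pi>0$, there is no other minimizer.*

In particular, the choices made in the next theorem are always possible.

**Theorem 3.2.** *Let $\pi^*$ minimize $m_\pi$ over $\Pi_k$. Let $\hat p$ be any minimizer of $E_{\pi^*}$ that has a positive root, and let $\theta^*$ be any such root. Set*
$$d_i^*=\begin{cases}\theta^*/\lambda_i-1,& i\in\pi^*,\\ 0,& i\in\bar\pi^*.\end{cases}$$

*(i) The vector $d^*$ solves (3.2), and*
$$\|x^*-\hat x_\ell(F_{d^*})\|_A^2=m_{\pi^*}=\sum_{i\in\bar\pi^*}\frac{\eta_i^2}{\lambda_i}\,\hat p(\lambda_i)^2. \tag{3.3}$$

*(ii) Suppose that*
$$\hat x_\ell(F_d)\ne x^*\quad\text{for every feasible } d. \tag{H}$$
*Then, for every $\pi\in\Pi_k$, the minimizer $p_\pi$ of $E_\pi$ is unique. It has degree $\ell$ and all its roots in $[\lambda_n,\lambda_1]$.*

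Condition (H) is the standing assumption of [1]. Theorem 3.2 therefore contains both [1, Theorem 3.3] and its supporting result [1, Lemma 3.2].

Part (i) does not need (H), but part (ii) does. If $n=3$ and $k=\ell=2$, then $\bar\pi=\{i\}$ for some $i$, and $(1-t/\lambda_i)(1-at)$ is a minimizer for every real $a$.

### 3.2. Comparison with the original proof

Both proofs start from (3.1). The proof in [1] then takes four steps.

1. It interprets the minimization of $E_\pi$ as a CG run on a diagonal system of order $n-k$.
2. It shows by contradiction that the Krylov grade of that system exceeds $\ell$. Positive grade and grade zero are separate cases, each with its own clustered preconditioner and error estimate.
3. It obtains uniqueness and positivity from the theory of CG polynomials and Ritz values.
4. It builds a clustered preconditioner a third time to prove optimality.

Here the first three steps are replaced by the projection of $\ell$ numbers onto a segment. This gives both positivity and uniqueness without counting distinct eigenvalues or nonzero weights. The clustered preconditioner is built once, and comparing pairs $(d,p)$ gives optimality and the optimal value in the single line (A.2).

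### 3.3. All optimal choices

The theorem in [1] exhibits solutions with one cluster. The equality case of (A.2) shows that the only further freedom is to send different eigenvalues to different roots.

**Corollary 3.3.** *Assume (H). A vector $d$ solves (3.2) if and only if there is a set $\pi\in\Pi_k$ with $m_\pi=m_{\pi^*}$ such that $d_i=0$ for $i\in\bar\pi$ and $(1+d_i)\lambda_i$ is a root of $p_\pi$ for $i\in\pi$. In particular, (3.2) has finitely many solutions.*

## 4. On scaling parameters that never increase the error

The root $\theta^*$ depends on $r_0$ and $\ell$. As a practical substitute, [1, Theorem 4.6] shows that sending the $k$ largest eigenvalues to any $\theta\in[\lambda_{k+1},\lambda_k]$ is never worse than using the CG iterate $x_\ell=\hat x_\ell(I_n)$. That proof also moves roots, through a construction with three cases [1, Lemma 4.5]. The cases disappear if one applies the same map to the roots and to the eigenvalues.

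**Theorem 4.1.** *Let $f:(0,\infty)\to(0,\infty)$ be nondecreasing, with $f(t)/t$ nonincreasing, and let $d_i=f(\lambda_i)/\lambda_i-1$. Then*
$$\|x^*-\hat x_\ell(F_d)\|_A\le\|x^*-x_\ell\|_A .$$

The choice $f(t)=\min\{t,\theta\}$ with $\theta\in[\lambda_{k+1},\lambda_k]$ gives [1, Theorem 4.6]. The choice $f(t)=\max\{t,\theta\}$ with $\theta\in[\lambda_{n-k+1},\lambda_{n-k}]$ gives its analogue for the $k$ smallest eigenvalues.

## 5. Conclusion and perspectives

The optimality theorem of [1] follows from the minimization property of PCG, a projection onto a segment, and the removal of $k$ nonnegative terms from a sum. The argument relies on $F_d$ and $A$ having the same eigenvectors. It does not address optimal design from approximate eigenpairs, the setting of [2, 3], where (3.1) is no longer available.

## Appendix A. Proofs

**Proof of Lemma 3.1.** Minimizing $E_\pi$ is a linear least-squares problem in the $\ell$ free coefficients of $p$, so the minimizers form a nonempty affine set. Take any minimizer and factor it as
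$$p(t)=\prod_{j=1}^{\ell}(1-a_jt),\qquad a_j\in\mathbb C,$$
where some $a_j$ are zero if $\deg p<\ell$.

We apply Fejér's argument [4] to the $a_j$. Let $\tilde a_j$ be the point of $J=[1/\lambda_1,1/\lambda_n]$ nearest to $a_j$. It is obtained by dropping the imaginary part and then, if necessary, sliding to the nearer endpoint. So, unless $\tilde a_j=a_j$, it is strictly closer than $a_j$ to every point of $J$.

The polynomial $\tilde p(t)=\prod_j(1-\tilde a_jt)\in\mathbb P_\ell(0)$ has degree $\ell$ and all its roots in $[\lambda_n,\lambda_1]$. Since $|1-a\lambda_i|=\lambda_i\,|1/\lambda_i-a|$ and $1/\lambda_i\in J$, comparing factors gives, for every $i$,
$$|\tilde p(\lambda_i)|\le|p(\lambda_i)|,\quad\text{strictly if }\tilde p\ne p\text{ and }p(\lambda_i)\ne0. \tag{A.1}$$
Thus $\tilde p$ is also a minimizer, which proves the first claim.

If $m_\pi>0$, then $w_ip(\lambda_i)^2>0$ for some $i\in\bar\pi$, so (A.1) and the minimality of $p$ force $p=\tilde p$. Hence no minimizer has a negative root. But two distinct minimizers would differ at some $t<0$, and the line through them would contain a minimizer vanishing at $t$. The minimizer is therefore unique. ∎

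**Proof of Theorem 3.2.** The vector $d^*$ is feasible because $\theta^*>0$ and $|\pi^*|=k$. Take any feasible $d$ and any $p\in\mathbb P_\ell(0)$, and choose $\pi\in\Pi_k$ containing the support of $d$. Then
$$\Phi(d,p)\ \ge\ E_\pi(p)\ \ge\ E_{\pi^*}(\hat p)\ =\ \Phi(d^*,\hat p). \tag{A.2}$$
The first step drops the terms with $i\in\pi$, the second is the choice of $\pi^*$ and $\hat p$, and the last uses $\hat p(\theta^*)=0$. So $(d^*,\hat p)$ minimizes $\Phi$ jointly, with value $m_{\pi^*}$. By (3.1), this proves (i).

Under (H), the error in (3.3) is positive. Hence $m_\pi\ge m_{\pi^*}>0$ for all $\pi\in\Pi_k$, and Lemma 3.1 gives (ii). ∎

This completes the proof of the main theorem. The two remaining proofs concern the additional results.

**Proof of Corollary 3.3.** If $d$ has the stated form, it is feasible because the roots of $p_\pi$ are positive. Moreover, $\Phi(d,p_\pi)=m_\pi=m_{\pi^*}$, so $d$ is a solution.

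Conversely, let $d$ be a solution, let $p$ attain the minimum in (3.1), and let $\pi\in\Pi_k$ contain the support of $d$. Equality holds throughout (A.2). Therefore $m_\pi=m_{\pi^*}$, $p=p_\pi$, and
$$w_i\,p_\pi\big((1+d_i)\lambda_i\big)^2=0\qquad(i\in\pi).$$
It remains to show that $w_i>0$ for $i\in\pi$. Since $m_\pi>0$, some $j\in\bar\pi$ has $w_jp_\pi(\lambda_j)^2>0$. If $w_i=0$ for some $i\in\pi$, the set $\pi'=(\pi\setminus\{i\})\cup\{j\}$ would satisfy $E_{\pi'}(p_\pi)<m_{\pi^*}$, contrary to the choice of $\pi^*$. ∎

**Proof of Theorem 4.1.** By (3.1) with $d=0$ and Lemma 3.1 with $\pi=\emptyset$, we have $\|x^*-x_\ell\|_A^2=E_\emptyset(p)$ for some $p(t)=\prod_{j=1}^\ell(1-t/\mu_j)$ with all $\mu_j>0$. Set $q(t)=\prod_{j=1}^\ell(1-t/f(\mu_j))$.

The two monotonicity assumptions place $f(\lambda_i)/f(\mu_j)$ between $1$ and $\lambda_i/\mu_j$. Comparing factors gives $|q(f(\lambda_i))|\le|p(\lambda_i)|$ for every $i$. By (3.1),
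$$\|x^*-\hat x_\ell(F_d)\|_A^2\le\Phi(d,q)\le E_\emptyset(p)=\|x^*-x_\ell\|_A^2. \qquad ∎$$

## References

[1] Y. Diouane, S. Gürol, O. Mouhtal and D. Orban. A spectral preconditioner for the conjugate gradient method with iteration budget. arXiv:2603.28969, March 2026.

[2] Y. Diouane, S. Gürol, O. Mouhtal and D. Orban. Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808, 2026.

[3] H. Elzayyadi and J. M. Tabeart. The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner. arXiv:2609.27652, 2026.

[4] L. Fejér. Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. *Math. Ann.*, 85:41–48, 1922.

[5] L. Giraud and S. Gratton. On the sensitivity of some spectral preconditioners. *SIAM J. Matrix Anal. Appl.*, 27:1089–1105, 2006.

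[6] S. Gratton, A. Sartenaer and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 21:912–935, 2011.

[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[8] R. Nabben and C. Vuik. A comparison of deflation and the balancing preconditioner. *SIAM J. Sci. Comput.*, 27:1742–1759, 2006.

[9] Y. Saad. *Iterative Methods for Sparse Linear Systems*. Second edition, SIAM, Philadelphia, 2003.
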